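# The Computational Price of Covariance-Aware Multi-Source Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target mean in $\mathbb R^p$ can be estimated more accurately by pooling the sources that share it, with inverse covariance matrices as weights. We ask how closely this oracle can be approached in polynomial time when those sources are unknown. The model consists of $m$ independent Gaussian estimators with known covariance matrices. In units of the target noise variance, aggregation over all subsets of sources has excess risk $O(m)$, but it takes exponential time. We construct a tuning-free randomized polynomial-time estimator with excess risk $O(\kappa m\log^2(mp))$, where $\kappa$ is a condition number that equals one for proportional covariance matrices. This bound holds in finite samples and needs no separation between homogeneous and heterogeneous sources. We then show that the factor $\kappa$ is necessary if learning parities with noise is hard. When $m$ and $\kappa$ are powers of $p$, every polynomial-time estimator has worst-case excess risk at least $p^{-\delta}\min\{p,\kappa m\}$, for each $\delta>0$ and infinitely many $p$. Under this assumption, covariance heterogeneity alone creates a gap between statistical and computational efficiency.

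## 1 Introduction

A small study is often accompanied by summaries from many related studies. Some of them estimate the same parameter and others do not. They also differ in what they measure well, since a source may be precise in some directions and uninformative in others. An analyst who knew which sources were homogeneous with the target would combine them by inverse-covariance weighting. The basic problem is to do nearly as well without that knowledge.

Jing et al. (2026) propose a sequential shrinkage algorithm for this problem. It adds sources greedily and updates a covariance proxy after each step. They prove that it attains the oracle risk to first order when the number of sources is bounded, the covariance matrices are comparable, and every heterogeneous source is far from the target.

Three difficulties arise outside that regime. First, without separation, greedy updates toward biased sources can accumulate and make the estimator worse than the target-only estimator (Remark 1). Second, general aggregation theory removes the separation condition, but requires one candidate for every subset of sources. Third, the usual convex relaxation uses scalar weights, which cannot reproduce the oracle. If two sources are precise on complementary halves of the coordinates and very noisy elsewhere, matrix weights remove almost all of the risk, while scalar weights remove almost none. It is therefore unclear whether the benefit of covariance-aware transfer from many sources can be obtained by any fast procedure.

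### 1.1 Main Contributions

We answer this question for Gaussian estimators with known covariance matrices. Let $p$ be the dimension and $m$ the number of data sets. The answer depends on a condition number $\kappa$, defined in Section 2, that measures how unevenly a single source improves the target across directions. We call the excess risk over the oracle the *regret*, and measure it in units of the target noise variance.

Our first result is an algorithm. It starts from a large pool and removes sources that are shown to contribute to the bias of that pool. Its regret is $O(\kappa m\log^2(mp))$ for all covariance matrices and all source means. An extended bound allows the useful sources to be slightly biased.

Our second result is a matching lower bound for all polynomial-time estimators, assuming that learning parities with noise (LPN) is hard. For $m\asymp p^{\alpha}$ and $\kappa=p^{\beta}$ with $\alpha,\beta>0$, the best worst-case regret grows with the following exponents of $p$.

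| Class of estimators | Exponent of the regret |
|---|---|
| All estimators | $\min\{1,\alpha\}$ |
| Polynomial-time estimators, under LPN | $\min\{1,\alpha+\beta\}$ |

Under the subexponential form of LPN, the upper and lower bounds differ only by powers of $\log p$. Under a standard assumption on local pseudorandom generators, polynomial-time estimators lose a constant fraction of the target-only risk as soon as $\alpha+\beta>1$. The lower bounds hold along an infinite sequence of dimensions.

### 1.2 Related Work

**Transfer learning and shrinkage.** Shrinkage toward a possibly biased source goes back to Green and Strawderman (1991). Wang and Lin (2026) and Jing et al. (2026) give covariance-aware versions, and our model and benchmark come from the latter paper. Blanchard et al. (2024) treat many sources through scalar convex weights. Chakraborty and Maity (2026) study the statistical cost of unknown biases under isotropic sub-Gaussian bounds. To our knowledge, no earlier work determines the regret attainable in polynomial time against the matrix-weighted oracle.

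**Aggregation.** Given the sources, each pooled estimator is affine in the target estimator. Oracle inequalities for such families were developed by Leung and Barron (2006), Dai et al. (2014) and Bellec (2018). The exponential-time bound $O(m)$ is essentially Bellec's theorem, and our Lemma 1 follows his proof.

**Robust estimation.** Removing observations that are correlated with an estimated error direction is the idea of filtering (Diakonikolas et al., 2016). Checking untrusted data against a small trusted sample appears in Charikar et al. (2017). Our setting needs an additive bound with leading constant one and permits any fraction of biased sources. The two main steps in our analysis are a schedule for spending data on repeated tests and a comparison of undetected bias with variance reduction.

**Computational lower bounds.** Reductions for statistical problems were developed by Kearns and Valiant (1994), Berthet and Rigollet (2013), and Ma and Wu (2015). Closest in spirit is the gap for ill-conditioned sparse regression found by Zhang et al. (2014). Diakonikolas et al. (2021) prove statistical query lower bounds for regression with a majority of outliers. Our reduction expresses a branching program through linear constraints, as in span programs (Karchmer and Wigderson, 1993). Gaussian cloning and the conversion of binary labels into Gaussian variables are standard devices (Ma and Wu, 2015; Brennan et al., 2018).

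Section 2 defines the benchmark and its statistical cost. Section 3 presents the algorithm, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 The Precision-Weighted Oracle

We observe independent estimators $\widetilde\theta_j\sim\mathcal N(\theta_j^\star,C_j)$ in $\mathbb R^p$ for $j=1,\dots,m$, where $m\ge2$. The matrices $C_j$ are known and positive definite. Examples are Gaussian sample means, and least squares estimators with fixed designs and Gaussian errors of known variance. The target is $\theta_1^\star$, the sources are indexed by $\mathcal I=\{2,\dots,m\}$, and their biases are $b_j=\theta_j^\star-\theta_1^\star$. The loss is $\|\widehat\theta-\theta_1^\star\|_Q^2$, where $\|x\|_Q^2=x^\top Qx$ and $Q\succ0$ is given.

Write $P_j=C_j^{-1}$. For $K\subseteq\mathcal I$, define
$$
P_K=\sum_{j\in K}P_j,\qquad V_K=(P_1+P_K)^{-1},\qquad \overline\theta_K=V_K\Big(P_1\widetilde\theta_1+\sum_{j\in K}P_j\widetilde\theta_j\Big).
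$$
If $b_j=0$ for all $j\in J$, then $\overline\theta_J$ has the oracle risk $\operatorname{Tr}(QV_J)$. Our bounds involve
$$
\sigma^2=\|C_1^{1/2}QC_1^{1/2}\|_2,\qquad \kappa_j=\operatorname{cond}\big(I+C_1^{1/2}P_jC_1^{1/2}\big),
$$
where $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue. We have $\kappa_j=1$ whenever $C_j$ is proportional to $C_1$, whatever the sample sizes. The value is large when source $j$ is much more precise than the target in some directions but not in others.

A linear change of variables and a rescaling of the loss reduce the problem to
$$
C_1=I,\qquad \|Q\|_2=1. \tag{1}
$$
We use this normalization in the algorithms and proofs.

### 2.1 Aggregation of Pooled Estimators

Let $\mathcal K$ be a list of subsets of $\mathcal I$ that contains $\varnothing$. First discard every $K$ with $\|\overline\theta_K-\widetilde\theta_1\|_Q^2>4p$. For a probability vector $w$ on the remaining sets, put $\overline\theta_w=\sum_Kw_K\overline\theta_K$ and
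$$
H(w)=\tfrac12\|\widetilde\theta_1-\overline\theta_w\|_Q^2+\sum_Kw_K\Big\{\tfrac12\|\widetilde\theta_1-\overline\theta_K\|_Q^2+2\operatorname{Tr}(QV_K)\Big\}.
$$
Find $\widehat w$ such that $\nabla H(\widehat w)^\top(\widehat w-w)\le1$ for all probability vectors $w$, and set $\operatorname{Agg}(\mathcal K)=\overline\theta_{\widehat w}$. The Frank–Wolfe method finds such a point in $O(p)$ iterations, because the curvature constant of $H$ is at most $16p$ (Jaggi, 2013, Theorem 2).

**Lemma 1.** *Under (1), for every list $\mathcal K$ containing $\varnothing$, even one that depends on all the data,*
$$
\mathbb E\|\operatorname{Agg}(\mathcal K)-\theta_1^\star\|_Q^2\le\mathbb E\min_{K\in\mathcal K}\|\overline\theta_K-\theta_1^\star\|_Q^2+56m .
$$

### 2.2 The Statistical Cost

For the lower bounds we take $Q=C_1=I$. Define the worst-case regret of an estimator by
$$
\operatorname{Reg}(\widehat\theta;p,m,\kappa)=\sup\Big\{\mathbb E\|\widehat\theta-\theta_1^\star\|_2^2-\operatorname{Tr}(V_J)\Big\}.
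$$
The supremum is over all source covariances with $\max_j\kappa_j\le\kappa$, all means, and all $J\subseteq\mathcal I$ such that $b_j=0$ for $j\in J$.

**Proposition 1.** *There is a universal constant $c>0$ such that, for every $\kappa\ge2$,*
$$
c\min\{p,m\}\le\inf_{\widehat\theta}\operatorname{Reg}(\widehat\theta;p,m,\kappa)\le56\min\{p,m\}.
$$

The statistical cost therefore does not grow with $\kappa$. The upper bound uses the list of all $2^{m-1}$ subsets. By Lemma 1, the computational task is to find a short list that contains one good subset.

## 3 Backward Elimination for Multiple Data Sets

The bias of $\overline\theta_K$ is $\sum_{j\in K}V_KP_jb_j$. If $d$ is a pilot estimate of this vector, its $Q$-inner product with the bias equals
$$
\sum_{j\in K}v_j^\top b_j,\qquad v_j=P_jV_KQd .
$$
Each term is a scalar contrast that vanishes for a homogeneous source and can be tested against the target. We remove the sources with significant contrasts and repeat.

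Each removal changes the directions $v_j$, so every round needs fresh data. There may be about $m$ rounds, and an equal division of the data would leave each round too little power. We instead spend a fraction of order $r/m$ of the information in an attempt to remove $r$ sources, and double $r$ after a failed attempt. The divided data are used only to select subsets. The final estimator uses the original $\widetilde\theta_j$.

---

**Algorithm 1: Backward Elimination**

**Input:** $\{\widetilde\theta_j,C_j\}_{j=1}^m$ and $Q$, normalized as in (1). Set $\Lambda=2\log(3mp)$ and $\tau_r=4\sqrt{m\Lambda/r}$.

1. For each $j$, draw independent $g_j^{(1)},\dots,g_j^{(8m)}\sim\mathcal N(0,C_j)$, with average $\overline g_j$. Form the copies $\widetilde\theta_j+\sqrt{8m}\,(g_j^{(i)}-\overline g_j)$. The average of the first $4m$ copies is the *pilot*, and the other $4m$ are *test copies*. Let $\overline\theta_K^{\,0}$ be $\overline\theta_K$ computed from the pilots.

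2. For each anchor $a\in\mathcal I$ and each tolerance $h\in\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$, do the following.

   (a) Set $K=\{j\in\mathcal I:\|P_j\|_2\le\|P_a\|_2\}$ and mark all test copies as unused.

   (b) Compute $d_K=\overline\theta_K^{\,0}-\overline\theta_{\{a\}}^{\,0}$. For $j\in K$, compute $v_j=P_jV_KQd_K$ and $s_j^2=v_j^\top(I+C_j)v_j$.

   (c) Consider $r=1,2,4,\dots$ with $r\le m$, in this order. Let $x_j$ be the average of the next $r$ unused test copies of data set $j$. Set $Z_j=v_j^\top(x_j-x_1)/s_j$, with $0/0=0$, and $F=\{j\in K:Z_j>h+\tau_r\}$. If $|F|\ge r$, replace $K$ by $K\setminus F$ and return to (b).

   (d) If no $r$ leads to a removal, add $K$ to the list $\mathcal K$.

3. Add $\varnothing$ to $\mathcal K$ and return $\widehat\theta_{\rm be}=\operatorname{Agg}(\mathcal K)$.

---

A pass through (c) that ends with a removal at level $r$ uses $2r-1$ copies and removes at least $r$ sources. The last pass uses fewer than $2m$ copies. Hence $4m$ test copies always suffice. The algorithm makes $O(m^2\log(2p))$ passes in total, so its running time is polynomial in $p$ and $m$. It has no tuning parameter.

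For $J\subseteq\mathcal I$, let $\kappa_J=\max_{j\in J}\kappa_j$ and $h_J=\max_{j\in J}\|b_j\|_{C_1^{-1}}$, with $\kappa_\varnothing=1$ and $h_\varnothing=0$.

**Theorem 1.** *There is a universal constant $C$ such that, for all $p$, $m$, $Q$, covariance matrices and means in the model of Section 2,*
$$
\mathbb E\|\widehat\theta_{\rm be}-\theta_1^\star\|_Q^2\le\min_{J\subseteq\mathcal I}\Big\{\operatorname{Tr}(QV_J)+C\sigma^2\kappa_J\,m\big(\log^2(3mp)+h_J^2\big)\Big\}.
$$

Taking $J$ to be the set of homogeneous sources gives the regret bound stated in the introduction. Nothing is assumed about the other sources. The algorithm need not identify them, and it may retain some. The proof shows that the variance reduction from the retained sources pays for their bias, up to the stated remainder.

In the Gaussian regime of Jing et al. (2026), $m$ and $\kappa_J$ are bounded, $\sigma^2\asymp1/n$, and $h_J^2=o(p)$. The remainder is then $o(p/n)$, without their separation condition. More generally, for exactly homogeneous $J$, the risk is at most $1+o(1)$ times the oracle risk whenever
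$$
\kappa_Jm\log^2(3mp)\ll\operatorname{Tr}(QV_J)/\sigma^2 .
$$

**Remark 1** (Forward updates without separation). Let $Q=C_1=I$, and take three sources with a common mean at squared distance $3p$ from the target. Consider the sequential algorithm of Jing et al. (2026) in the limit $C_j=\epsilon I\to0$. Each step multiplies both the covariance proxy and the squared distance to the sources by $(1-\gamma)^2$, where $\gamma$ is the shrinkage multiplier. All three steps therefore use the same $\gamma$, which tends to $1/4$ as $p\to\infty$. The loss divided by $p$ tends to $(27/64)^2+3(37/64)^2>1.18$, whereas the target-only estimator gives $1$.

## 4 A Matching Computational Lower Bound

We call an estimator *efficient* if it is a randomized algorithm with running time polynomial in $p$ and $m$. As is customary for Gaussian models, operations on real numbers and Gaussian sampling have unit cost. The assumptions below are read in the same model; Ma and Wu (2015) discuss discretization.

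Both assumptions concern the following testing problem. Random functions $f_1,\dots,f_T:\{0,1\}^k\to\{\pm1\}$ are drawn from a distribution that can be sampled efficiently. A test sees these functions together with labels $\ell_1,\dots,\ell_T$.

- In the *planted* case, a hidden seed $x$ is uniform on $\{0,1\}^k$. The label $\ell_t$ is $f_t(x)$, flipped independently with probability $\rho$.
- In the *null* case, the labels are independent uniform signs.

A test *succeeds* if its acceptance probabilities in the two cases differ by at least $1/2$ for all large $k$.

**Assumption 1** (LPN). *Let the $f_t$ be independent uniformly random parity functions, and let $\rho=1/4$. No test succeeds with $T$ and running time polynomial in $k$.*

The *subexponential form* says that, for some $c>0$, no test succeeds with $T$ and running time at most $\exp(k^c)$. LPN is a standard assumption in cryptography (Blum et al., 1993). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(k/\log k)}$.

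**Assumption 2** (Local generators). *For every positive integer $q$, there are a constant $d$ and a testing problem with $\rho=0$ and $T=k^q$, in which each $f_t$ depends on at most $d$ bits, such that no polynomial-time test succeeds.*

The usual candidate is the construction of Goldreich (2000); see Applebaum (2013).

**Theorem 2.** *Fix rational $\alpha,\beta>0$, and let $m=\lceil p^\alpha\rceil$ and $\kappa=p^\beta$. For every efficient estimator $\widehat\theta$, each of the following bounds holds for infinitely many $p$.*

1. *Under Assumption 1, for any fixed $\delta>0$,*
$$\operatorname{Reg}(\widehat\theta;p,m,\kappa)\ge p^{-\delta}\min\{p,\kappa m\}.$$
2. *Under the subexponential form of Assumption 1, with a constant $C$ depending only on $c$,*
$$\operatorname{Reg}(\widehat\theta;p,m,\kappa)\ge(\log p)^{-C}\min\{p,\kappa m\}.$$
3. *Under Assumption 2, if $\alpha+\beta>1$, with a constant $c'>0$ depending only on $\alpha$ and $\beta$,*
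$$\operatorname{Reg}(\widehat\theta;p,m,\kappa)\ge c'p .$$

The target-only estimator has regret at most $p$. Theorems 1 and 2 therefore show that, under Assumption 1,
$$
\min_{\widehat\theta\text{ efficient}}\ \limsup_{p\to\infty}\frac{\log\operatorname{Reg}(\widehat\theta;p,m,\kappa)}{\log p}=\min\{1,\alpha+\beta\}.
$$
For $\alpha<1$, part 3 gives a phase transition. Regret $o(p)$ is always statistically attainable. It is attainable in polynomial time if $\alpha+\beta<1$, and under Assumption 2 it is not if $\alpha+\beta>1$.

The hard instances use sources that measure contrasts between coordinates very precisely. Each bit of a seed corresponds to two sources, exactly one of which is homogeneous. The contrasts of the homogeneous sources form chains that determine a large part of the parameter. The other sources are wrong by amounts too small for the target to detect, but the chains amplify these errors. An estimator that uses the correct chains evaluates the functions $f_t$ at the hidden seed.

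## 5 Conclusion

For Gaussian estimators with known covariances, backward elimination approaches the precision-weighted oracle in polynomial time and without separation. Its regret bound exceeds the statistical cost $m$ by a condition number and logarithmic factors. Under LPN, no efficient method improves the resulting worst-case exponent.

The lower bound concerns the worst case, so special structure, such as commuting covariance matrices, may allow smaller regret. We have not shown that $\widehat\theta_{\rm be}$ exactly dominates the target-only estimator, or that the dependence on $h_J$ is optimal. Estimated covariance matrices and general $M$-estimators are also outside the present results.

---

# Supplementary Materials

Throughout, (1) is in force, so $Q^2\preceq Q\preceq I$ and $0\prec V_K\preceq I$. We write $\langle x,y\rangle_Q=x^\top Qy$, and $C$ denotes a universal constant that may change from line to line.

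Besides the scalar Gaussian tail bound, we use the following standard facts. If $G\sim\mathcal N(0,\Gamma)$, each of the inequalities
$$
\|G\|_2\le\sqrt{\operatorname{Tr}\Gamma}+\sqrt{2\|\Gamma\|_2t},\qquad \|G\|_2^2\ge\operatorname{Tr}\Gamma-2\sqrt{t\operatorname{Tr}\Gamma^2} \tag{2}
$$
holds with probability at least $1-e^{-t}$ (Laurent and Massart, 2000, Lemma 1). If $\varepsilon\sim\mathcal N(0,I)$, $A$ is symmetric, and $\lambda>0$ satisfies $2\lambda\|A\|_2<1$, then diagonalizing $A$ gives
$$
\log\mathbb E\exp\big\{\lambda(\varepsilon^\top A\varepsilon-\operatorname{Tr}A+u^\top\varepsilon)\big\}\le\frac{\lambda^2(\|A\|_F^2+\|u\|_2^2/2)}{1-2\lambda\|A\|_2}. \tag{3}
$$

## A Proofs of the Results in Section 2

**Proof of Lemma 1.** Put $\varepsilon=\widetilde\theta_1-\theta_1^\star$ and $f_K=\overline\theta_K-\theta_1^\star$. For all $K,L\subseteq\mathcal I$, define
$$
\xi_{KL}=2\langle\varepsilon,f_K-f_L\rangle_Q-2\operatorname{Tr}\{Q(V_K-V_L)\}-\tfrac12\|f_K-f_L\|_Q^2 .
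$$
Let $\xi=\max_{K,L}\xi_{KL}\ge0$ and $f=\sum_K\widehat w_Kf_K$. For a retained set $L$, direct expansion shows that the derivative of $H$ at $\widehat w$ toward the vertex $L$ is
$$
\|f_L\|_Q^2-\|f\|_Q^2+\sum_K\widehat w_K\xi_{KL}.
$$
This derivative is at least $-1$, so $\|f\|_Q^2\le\|f_L\|_Q^2+\xi+1$. The empty set is always retained. For a discarded set $L$,
$$
\|f_\varnothing\|_Q^2-\|f_L\|_Q^2=\xi_{\varnothing L}+2\operatorname{Tr}\{Q(I-V_L)\}-\tfrac12\|f_\varnothing-f_L\|_Q^2\le\xi .
$$
Thus $\|f\|_Q^2\le\min_{L\in\mathcal K}\|f_L\|_Q^2+2\xi+1$ for every realization.

Now fix $K,L$ and condition on the sources. Then $Q^{1/2}(f_K-f_L)=D\varepsilon+c$, where $c$ is fixed and $D=Q^{1/2}(V_K-V_L)$ satisfies $\|D\|_2\le1$. Hence
$$
\xi_{KL}=\varepsilon^\top A\varepsilon-\operatorname{Tr}A+u^\top\varepsilon-\tfrac12(\|D\|_F^2+\|c\|_2^2),
$$
with $A=Q^{1/2}D+D^\top Q^{1/2}-\tfrac12D^\top D$ and $u=2Q^{1/2}c-D^\top c$. We have $\|A\|_2\le5/2$, $\|A\|_F\le\tfrac52\|D\|_F$ and $\|u\|_2\le3\|c\|_2$. Inequality (3) with $\lambda=1/20$ gives $\mathbb Ee^{\xi_{KL}/20}\le1$. By Jensen's inequality, $\mathbb E\xi\le20\log4^{m-1}\le28(m-1)$, which proves the lemma. ∎

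**Proof of Proposition 1.** The upper bound follows by using either $\widetilde\theta_1$ or Lemma 1 with the full list.

For the lower bound, assign $\min\{p,m-1\}$ sources to distinct coordinates. Let every $P_j$ be diagonal, with entry $1$ at the assigned coordinate, if there is one, and $\epsilon<1$ elsewhere. Then $\kappa_j\le2$. Draw $\theta_1^\star\sim\mathcal N(0,\epsilon^{-1}I)$. Independently for each assigned source, let its bias in the assigned coordinate be $0$ or $\mathcal N(0,R)$ with equal probability. All other biases are zero, and $J$ is the set of unbiased sources.

The coordinates are independent under this prior. On an unassigned coordinate, the Bayes risk tends to $1$ as $\epsilon\to0$, and the oracle variance is at most $1$. On an assigned coordinate, the mean oracle variance is at most $3/4$. There the posterior given all data except the assigned source is Gaussian with a variance $v$ that tends to $1$. By Tweedie's formula, the Bayes risk is
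$$
v-v^2\,\mathrm I\big(\tfrac12\mathcal N(0,1+v)+\tfrac12\mathcal N(0,1+v+R)\big),
$$
where $\mathrm I$ denotes Fisher information for location.

At $v=1$, let $g_0,g_1$ be the two component densities and $\psi_0,\psi_1$ their scores. The Fisher information of the mixture equals
$$
\frac14+\frac1{2(2+R)}-\frac12\int\frac{g_0g_1}{g_0+g_1}(\psi_0-\psi_1)^2 .
$$
For large $R$, the integral over $[1,2]$ alone is of order $R^{-1/2}$. A large fixed $R$ therefore makes the Fisher information smaller than $1/4$. Letting $\epsilon\to0$, each assigned coordinate contributes a positive constant to the average regret. ∎

## B Proof of Theorem 1

Fix $J$. By Lemma 1, it suffices to bound $\mathbb E\min_{K\in\mathcal K}\|\overline\theta_K-\theta_1^\star\|_Q^2$. If $J=\varnothing$ or $h_J>p$, the choice $K=\varnothing$ is enough.

Otherwise, let $a$ maximize $\|P_j\|_2$ over $j\in J$, and choose $h$ in the grid with $h_J\le h\le\max\{1,2h_J\}$. We study the run $(a,h)$. Its initial set $K_0$ contains $J$. Put
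$$
\omega=\|V_{\{a\}}\|_2,\qquad E=\kappa_am(h^2+\Lambda^2),
$$
and note that $\kappa_a=(1+\|P_a\|_2)\,\omega$.

**Step 1: the tests.** A covariance calculation shows that the copies of data set $j$ are independent $\mathcal N(\theta_j^\star,8mC_j)$ vectors. Let $z_j=v_j^\top b_j/s_j$, with $0/0=0$. Given the pilots and the earlier test copies, a statistic $Z_j$ at level $r$ has law $\mathcal N(z_j,8m/r)$, unless $v_j=0$ and $Z_j=z_j=0$.

The run computes at most $4m^2$ statistics. With probability at least $1-8m^2e^{-\Lambda}\ge1-p^{-2}$, all of them satisfy $|Z_j-z_j|\le\tau_r$. Call this event $\mathcal E_1$.

For $j\in J$ we have $z_j\le h$, because $s_j\ge\|v_j\|_2$. On $\mathcal E_1$, no member of $J$ is removed, so the final set $\widehat K$ satisfies $J\subseteq\widehat K\subseteq K_0$.

In the last pass, $|F|<r$ at every level $r$. Hence fewer than $r$ of the values $z_j$, $j\in\widehat K$, exceed $h+2\tau_r$. Taking $r$ to be the largest power of two not exceeding $i$, we find that the $i$-th largest value is at most $h+2\sqrt{32m\Lambda/i}$. Therefore
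$$
\sum_{j\in\widehat K}(z_j)_+^2\le2mh^2+256m\Lambda(1+\log m)\le128m(h^2+\Lambda^2). \tag{4}
$$

**Step 2: bounds that hold for all subsets.** Fix a deterministic $K$ with $J\subseteq K\subseteq K_0$, and let $D=K\setminus J$. Define
$$
\delta_K=V_K\sum_{j\in D}P_jb_j,\qquad c_K=V_K\sum_{j\in J}P_jb_j,
$$
$$
M_K=V_KP_DV_K,\qquad \Delta_K=\operatorname{Tr}\{Q(V_J-V_K)\}.
$$
Here $\delta_K$ is the bias caused by the extra sources, and $\Delta_K$ is the variance that they remove. The identity $V_J-V_K=M_K+V_KP_DV_JP_DV_K$ and the ordering $M_K\preceq V_K\preceq V_{\{a\}}$ give
$$
\operatorname{Tr}(QM_K)\le\Delta_K,\qquad \|M_K\|_2\le\omega\le1. \tag{5}
$$
By the Cauchy–Schwarz inequality,
$$
\|c_K\|_2^2\le\|V_KP_JV_K\|_2\sum_{j\in J}b_j^\top P_jb_j\le\omega m\|P_a\|_2h^2\le E. \tag{6}
$$

Let $e_K=\overline\theta_K-\mathbb E\overline\theta_K$. For $L\subseteq K$ we have $\operatorname{Cov}(e_K,e_L)=V_K$. Thus $u_K=e_J-e_K$ has law $\mathcal N(0,V_J-V_K)$ and is independent of $e_K$. The pilots have covariances $2C_j$, so in the same way
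$$
d_K=\delta_K+c_K'+\zeta_K,\qquad \zeta_K\sim\mathcal N\big(0,2(V_{\{a\}}-V_K)\big).
$$
Here $c_K'=c_K-V_{\{a\}}P_ab_a$ satisfies $\|c_K'\|_2\le\sqrt E+h\le2\sqrt E$.

Let $t=(m+1)\log2+2\log p$, which is at most $CE$. Each of the following inequalities fails with probability at most $e^{-t}$:
$$
\langle\zeta_K,\delta_K\rangle_Q\ge-2\sqrt t\,\|\delta_K\|_Q, \tag{7}
$$
$$
\|M_K^{1/2}Q\zeta_K\|_2\le\sqrt\omega\,\big(\sqrt{2\Delta_K}+2\sqrt t\big), \tag{8}
$$
$$
\langle e_K,\delta_K+c_K-u_K\rangle_Q\le\sqrt{2t}\,\|\delta_K+c_K-u_K\|_Q, \tag{9}
$$
$$
\|u_K\|_Q^2\ge\Delta_K/2-2t. \tag{10}
$$
Inequalities (7) and (9) are scalar Gaussian bounds, the latter conditional on $u_K$. For (8), apply (2): by (5), the covariance of $M_K^{1/2}Q\zeta_K$ has trace at most $2\omega\Delta_K$ and norm at most $2\omega$. For (10), apply (2) to $Q^{1/2}u_K$, whose covariance has trace $\Delta_K$ and norm at most one.

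Let $\mathcal E_2$ be the event that (7)–(10) hold for all such $K$. A union bound gives $\mathbb P(\mathcal E_2)\ge1-p^{-2}$.

**Step 3: the remaining bias.** Work on $\mathcal E_1\cap\mathcal E_2$ and take $K=\widehat K$. For $j\in K_0$ we have $P_j^2+P_j\preceq(1+\|P_a\|_2)P_j$. Together with (5) and (8), this yields
$$
\Big(\sum_{j\in D}s_j^2\Big)^{1/2}\le\sqrt{1+\|P_a\|_2}\;\|M_K^{1/2}Qd_K\|_2\le\sqrt{\kappa_a}\,\big(\|\delta_K\|_Q+\sqrt{2\Delta_K}+C\sqrt E\big).
$$
The definition of $v_j$ gives $\langle d_K,\delta_K\rangle_Q=\sum_{j\in D}z_js_j$. Bound this sum from below by (7), and from above by (4) and the Cauchy–Schwarz inequality:
$$
\|\delta_K\|_Q^2-C\sqrt E\,\|\delta_K\|_Q\le\langle d_K,\delta_K\rangle_Q\le C\sqrt E\,\big(\|\delta_K\|_Q+\sqrt{\Delta_K}+\sqrt E\big).
$$
Young's inequality now gives
$$
\|\delta_K\|_Q^2\le\Delta_K/16+CE. \tag{11}
$$

**Step 4: the loss.** Since $\overline\theta_K-\theta_1^\star=\delta_K+c_K+e_K$ and $e_J=e_K+u_K$,
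$$
\begin{aligned}
\|\overline\theta_K-\theta_1^\star\|_Q^2-\|e_J\|_Q^2
&=\|\delta_K+c_K\|_Q^2-\|u_K\|_Q^2+2\langle e_K,\delta_K+c_K-u_K\rangle_Q\\
&\le2\|\delta_K+c_K\|_Q^2-\tfrac12\|u_K\|_Q^2+6t\\
&\le4\|\delta_K\|_Q^2+4E-\Delta_K/4+7t\\
&\le CE .
\end{aligned}
$$
The first inequality uses (9), the second uses (6) and (10), and the last uses (11).

Outside $\mathcal E_1\cap\mathcal E_2$, use $K=\varnothing$. This event has probability at most $2p^{-2}$, and $\mathbb E\|\widetilde\theta_1-\theta_1^\star\|_Q^4\le3p^2$. By the Cauchy–Schwarz inequality, it contributes at most $\sqrt6$. Since $\mathbb E\|e_J\|_Q^2=\operatorname{Tr}(QV_J)$, we obtain
$$
\mathbb E\min_{K\in\mathcal K}\|\overline\theta_K-\theta_1^\star\|_Q^2\le\operatorname{Tr}(QV_J)+CE .
$$
Finally, $\kappa_a\le\kappa_J$ and $h\le\max\{1,2h_J\}$. Undoing the normalization restores the factor $\sigma^2$. ∎

## C Proof of Theorem 2

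A *branching program* on $\{0,1\}^k$ is a finite directed acyclic graph with a distinguished root that is not a sink. Each sink carries a sign. Each other node $v$ carries an index $i(v)\le k$ and has two successors $v^0,v^1$, which may coincide. On input $x$, one moves from $v$ to $v^{x_{i(v)}}$ until a sink is reached. Let $f_v(x)$ be the sign of that sink. The program computes $f_{\rm root}$.

**Lemma 2.** *Consider a testing problem as in Section 4 in which every $f_t$ is given by a branching program with $S$ nodes. Let $p,m,\kappa,S,T$ and a positive integer $B$ depend on $k$, with $T\to\infty$. Suppose that either $(\rho,\mu)=(0,1/10)$ or $(\rho,\mu)=(1/4,1/\log p)$, and that*
$$
2kB+2\le m,\qquad BT(S+1)\le p,\qquad 10^6S^3T/\mu^2\le\kappa. \tag{12}
$$
*If $\operatorname{Reg}(\widehat\theta;p,m,\kappa)\le\mu^2BT/1000$ for all large $k$, then there is a successful test that calls $\widehat\theta$ once and takes additional time polynomial in $p$ and $m$.*

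**Proof.** Set
$$
\eta^2=\frac1{100ST},\qquad \lambda=\frac{3\cdot10^5S^2T}{\mu^2},\qquad \epsilon=\frac1{mp^4}.
$$
In this proof, $\mathbf e_v$ denotes a coordinate vector.

**Step 1: a random instance.** Form $B$ independent blocks. Each has $T$ programs drawn as in the testing problem and its own uniform seed. Give each program one coordinate for each node and one *output coordinate* $o$. For a program in a block with seed $x$, set
$$
\theta_{1,o}^\star=\mu f_{\rm root}(x),\qquad \theta_{1,v}^\star=\eta\mu f_v(x).
$$
The other $p-BT(S+1)$ coordinates are *padding*, and are drawn independently from $\mathcal N(0,p^2)$.

Each source $j$ has a collection $G_j$ of vectors and the precision matrix
$$
P_j=\epsilon I+\lambda\sum_{g\in G_j}gg^\top .
$$
The collections are as follows.

- For each block $b$, index $i\le k$ and bit $c$, the source $(b,i,c)$ has the vectors $\mathbf e_v-\mathbf e_{v^c}$ for all nodes $v$ of block $b$ with $i(v)=i$.
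- One *common source* has $\mathbf e_v$ for every sink $v$, and $\mathbf e_{\rm root}-\eta\mathbf e_o$ for every program.
- Any remaining sources have empty collections.

The covariance matrices depend on the programs but not on the seeds. Each matrix $\sum_{g\in G_j}gg^\top$ is block diagonal over the programs, and each diagonal block has trace at most $2S$. Thus $\kappa_j\le1+2S\lambda\le\kappa$.

Let $J$ consist of the common source and those sources $(b,i,c)$ for which $c$ is the $i$-th bit of the seed of block $b$. Sources in $J$ have mean $\theta_1^\star$, and all other sources have mean zero.

**Step 2: small regret reveals the outputs.** Suppose that a vector $e$ is a signed sum of $N$ distinct members of the collections $G_j$, $j\in J$. Then $(e^\top w)^2\le(N/\lambda)\,w^\top P_Jw$ for all $w$. Taking $w=V_Je$ gives $e^\top V_Je\le N/\lambda$.

Following the path from a node $v$ to its sink expresses $\mathbf e_v$ as such a sum with $N\le S$. Consequently $\eta\mathbf e_o$ is such a sum with $N\le S+1$. The total oracle variance over the coordinates of one program is therefore at most
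$$
\frac{S^2}{\lambda}+\frac{S+1}{\lambda\eta^2}\le\frac{201S^2T}{\lambda}\le\frac{\mu^2}{1000}.
$$

On a padding coordinate, the oracle variance is at most one. Even given all programs and seeds, the Bayes risk there is at least $(1+m\epsilon+p^{-2})^{-1}\ge1-2p^{-2}$. Averaging the regret bound over the random instance, we find that the expected squared error of $\widehat\theta$ on the output coordinates is at most
$$
2\mu^2BT/1000+2/p\le0.003\,\mu^2BT
$$
for large $k$. A wrong sign on an output coordinate costs at least $\mu^2$.

Choose a block $b^*$ uniformly and independently. By Markov's inequality, with probability at least $0.94$,
$$
\widehat\theta\text{ has the correct sign on at least }95\%\text{ of the outputs of block }b^*. \tag{13}
$$

**Step 3: simulation without the seed.** The test chooses $b^*$ and places its given programs in that block. It samples the other blocks and the padding itself, and so it knows all covariance matrices. It generates the data as follows.

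*Sources.* Let $\theta^\circ$ agree with $\theta_1^\star$ on the sinks and vanish elsewhere. This vector does not depend on any seed. Draw the common source with mean $\theta^\circ$ and every other source with mean zero, using the covariances $P_j^{-1}$.

*Target.* Outside block $b^*$, draw from the exact distribution. On the node coordinates of block $b^*$, draw from $\mathcal N(0,1)$. For its $t$-th output coordinate, draw $u_t\sim|\mathcal N(\mu,1)|$ and set
$$
y_t=\begin{cases}\ \ \ell_tu_t&\text{with probability }\{1+\pi(u_t)\}/2,\\-\ell_tu_t&\text{otherwise,}\end{cases}\qquad \pi(u)=\min\Big\{1,\frac{\tanh(\mu u)}{1-2\rho}\Big\}.
$$

The test runs $\widehat\theta$ on these data. It accepts if the estimated signs of the outputs of block $b^*$ agree with at least $65\%$ of the labels $\ell_t$.

**Step 4: the planted case.** Let $f\in\{\pm1\}$ and $y\sim\mathcal N(\mu f,1)$. Given $|y|=u$, the variable $f\operatorname{sign}(y)$ has mean $\tanh(\mu u)$. For the simulated $y_t$, the corresponding mean is $(1-2\rho)\pi(u)$. These means agree for all $u$ if $\rho=0$, and for $u\le(\log p)/2$ if $\rho=1/4$. Since $T\le p$, replacing the $y_t$ by exact Gaussian variables changes the joint law by $o(1)$ in total variation.

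After this replacement, the simulated data differ from the data of Step 1 only through Gaussian means. The node coordinates of the target contribute Kullback–Leibler divergence $ST\eta^2\mu^2/2\le1/200$.

Sources outside $J$ are simulated exactly. For $j\in J$, the difference between the true and simulated means is $\theta_1^\star$ or $\theta_1^\star-\theta^\circ$. By construction, this difference is orthogonal to every vector in $G_j$. The sources therefore contribute average divergence at most
$$
\tfrac12m\epsilon\,\mathbb E\|\theta_1^\star\|_2^2\le1/p .
$$

By Pinsker's inequality, the two joint laws of $b^*$, the instance and the data are within $0.05+o(1)$ in total variation. Thus (13) holds in the simulation with probability at least $0.89-o(1)$. With probability $1-o(1)$, at least $74\%$ of the labels are unflipped. When both events occur, the agreement is at least $69\%$ and the test accepts.

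**Step 5: the null case.** The input to $\widehat\theta$ depends on the labels only through the $y_t$. Given this input, the labels are independent, and neither value of $\ell_t$ has probability above $\{1+\pi(u_t)\}/2$. For large $k$ we have $\mu\le1/10$, so
$$
\mathbb E\pi(u_t)\le2\mu\sqrt{1+\mu^2}\le0.21 .
$$
By Hoeffding's inequality, the agreement is at most $61\%$ with probability $1-o(1)$. The test therefore accepts with probability $o(1)$, and it succeeds. ∎

**Proof of parts 1 and 2 of Theorem 2.** A parity function has a branching program with $S=2k+2$ nodes, which record the position in the seed and the parity so far. Let $\mu=1/\log p$ and
$$
T=\Big\lfloor\min\Big\{\frac{\mu^2\kappa}{10^6S^3},\frac p{S+1}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\min\Big\{\frac{m-2}{2k},\frac p{(S+1)T}\Big\}\Big\rfloor .
$$
For part 1, take $p=k^q$ with an integer $q>\max\{1,1/\alpha,3/\beta,4/\delta\}$. For part 2, take $p=\lceil\exp(k^{c/2})\rceil$. In both cases $T\to\infty$, and for large $k$ we have $B\ge1$, condition (12), and
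$$
\frac{\mu^2BT}{1000}\ge\frac{\min\{p,\kappa m\}}{C(k\log p)^4}.
$$
For large $k$, the right-hand side exceeds the bound claimed in part 1, or the bound claimed in part 2 with exponent $8/c+5$, respectively.

If the claimed bound failed for all large $p$, Lemma 2 would give a successful test with $T\le p$ and running time polynomial in $p$. These quantities are polynomial in $k$ in part 1, and eventually at most $\exp(k^c)$ in part 2. This contradicts the corresponding form of Assumption 1.

**Proof of part 3.** Since $\alpha+\beta>1$, we can choose a rational $\gamma$ with $\max\{0,1-\alpha\}<\gamma<\min\{1,\beta\}$. Then choose an integer $q$ with $\gamma/q<\alpha+\gamma-1$. Take the testing problem of Assumption 2 with $T=k^q$. Each of its functions is computed by a decision tree with $S=2^{d+1}-1$ nodes.

Let $\mu=1/10$, $p=\lceil T^{1/\gamma}\rceil$ and $B=\lfloor p/((S+1)T)\rfloor$. Then $kB=O(p^{\gamma/q+1-\gamma})=o(m)$ and $T=o(\kappa)$, so (12) holds for large $k$. Moreover, $BT\ge p/(2S+2)$. By Lemma 2 and Assumption 2, the regret exceeds $10^{-5}p/(2S+2)$ for infinitely many $p$. ∎
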